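# VARIABLES VERSUS CONSTRAINTS IN LINEAR PROGRAMS FOR CONDITIONAL VALUE-AT-RISK

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear program of Uryasev and Rockafellar for Conditional Value-at-Risk (CVaR) uses one variable and two inequalities per scenario. We determine how small a linear program of *any* form can be if it must give the CVaR of every long-only portfolio within $\varepsilon$. The number $n\ge3$ of instruments and the confidence level $\beta>1/2$ are fixed. The return density is bounded below by a multiple of a normal density, and it decays exponentially together with its first $\gamma\ge0$ derivatives.

In the worst case over this class, and up to logarithmic factors, the numbers $m$ of inequalities and $k\le m$ of additional variables must satisfy
$$mk\ \ge\ \varepsilon^{-\kappa},\qquad \kappa=\frac{2(n-1)}{n+2+2\gamma}.$$
This whole tradeoff is attained up to logarithmic factors. Scenario models need about $\varepsilon^{-\kappa}$ or more scenarios in the worst case, so general linear programs are at least quadratically smaller. A bounded number of variables suffices if the exponent of $m$ is allowed to exceed $\kappa$ slightly.

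We also show that, with high probability, the CVaR of $J$ sampled normal scenarios has an *exact* formulation with $O(J^{1-1/(n+2)}\log^nJ)$ variables and inequalities.

## 1 Introduction

Uryasev and Rockafellar [14] minimize CVaR by replacing an integral with a sum over scenarios and attaching a dummy variable to each term. They point out the price of this step: the dimension of the linear program grows with the number of scenarios, while that of their nonsmooth formulation stays fixed. We ask how much of this growth is unavoidable.

Most later work reduces the number of scenarios. Random sampling needs about $\varepsilon^{-2}$ of them for accuracy $\varepsilon$. Quasi-Monte Carlo methods [10] and tail-oriented sampling [5] seek better scenario sets. The expected excess loss is the support function of a zonoid in $\mathbb R^{n+1}$, so the results of [3, 9] approximate it by sums of about $\varepsilon^{-2n/(n+3)}$ terms. The dummy variables can also be eliminated, at the price of many more constraints [7].

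Less is known about other linear programs. Suppose that the $J\ge6$ scenario losses can vary independently, and that $(1-\beta)J$ is an integer between $2$ and $J-2$. The risk envelope is then a hypersimplex, which needs $2J$ inequalities [6]. This situation requires at least $J$ instruments. For normal returns, CVaR is a linear function plus a Euclidean norm, and the construction of Ben-Tal and Nemirovski [1] has size $O(n\log(1/\varepsilon))$. That construction relies on the symmetries of the norm.

The work closest to ours is that of Shitov [13] on polygons and of Kwan, Sauermann and Zhao [8] on random polytopes. The latter prove that the convex hull of $N$ random points on a sphere of fixed dimension typically has a formulation of size $\Theta(\sqrt N)$. We borrow their idea that distant parts of a convex surface can share variables. We combine it with adaptive polynomial approximation in the manner of Birman and Solomjak [2], and apply it recursively to represent the polynomial pieces. This gives a size exponent below $1$ in every fixed dimension and controls variables and inequalities separately. The matching lower bound combines a rounding argument in the spirit of Rothvoß [12] with a family of perturbed normal densities.

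## 2 Approach

Fix $n\ge3$ and $1/2<\beta<1$, and put $d=n-1$. Portfolios belong to $X=\{x\ge0:\sum_i x_i=1\}$. If the return vector $y$ has density $p$, then by [14]
$$\mathrm{CVaR}_p(x)=\min_\alpha F(x,\alpha),\qquad F(x,\alpha)=\alpha+\frac1{1-\beta}\,\mathbb E_p(-x\cdot y-\alpha)^+. \tag{1}$$

An **$(m,k)$-model** is a linear program
$$V(x)=\min_{z\in\mathbb R^k}\{A_0(x,z):\ A_i(x,z)\ge0,\ i=1,\dots,m\} \tag{2}$$
with arbitrary affine functions $A_i$. Any number of linear equations may be added. The model has **error $\varepsilon$** if $|V-\mathrm{CVaR}_p|\le\varepsilon$ on $X$. Minimizing such a model under any further constraints on $x$, such as a required mean return, gives a $2\varepsilon$-optimal portfolio. The program of [14] is a $(2J,J+1)$-model.

Fix a nondegenerate normal density $p_0$, an integer $\gamma\ge0$, and a constant $M$ that is sufficiently large in terms of $p_0$ and $\gamma$. Let $\mathcal P$ be the class of densities satisfying
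$$p\ge p_0/M,\qquad |\partial^a p(y)|\le Me^{-|y|/M}\quad\text{for all derivatives of order at most }\gamma .$$
For $\gamma=0$ no continuity is required.

Throughout, $|\cdot|$ is the maximum norm, $\varepsilon$ is sufficiently small, and
$$\ell=\log(1/\varepsilon),\qquad \kappa=\frac{2d}{d+3+2\gamma}.$$
Positive constants $c,C$ depend only on $n,\beta,\gamma,M,p_0$ and may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$.

The constructions use the following bookkeeping. A family of functions on a set $U$ has **cost $(m,k)$** if all its members are nonnegative combinations of at most $m$ fixed nonnegative functions, and these functions span a space of dimension at most $k$. We call the fixed functions *rows*. They need not be continuous. Costs add when families are added or united.

A model is obtained once the differences between $F$ and its tangent planes have small cost. We split each difference into a local part and a remainder. The local part is copied onto many distant regions, so that they can all use the same rows. Strong convexity keeps the remainder nonnegative with room to spare, and this makes the remainder cheap as well.

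## 3 Key Formal Results

**Theorem 3.1** *For every $p\in\mathcal P$ and all integers $K\ge1$ and $1\le T\le\ell$, there is an $(m,k)$-model with error $\varepsilon$ such that*
$$k\le CT^2K,\qquad m\le CT^2\varepsilon^{-C/T}\left(\frac{\varepsilon^{-\kappa}}K+K\right). \tag{3}$$

Taking $T=\lfloor\ell\rfloor$ and $K\le\varepsilon^{-\kappa/2}$ gives $k\le C\ell^2K$ and $m\le C\ell^2\varepsilon^{-\kappa}/K$. Taking $K=1$ and $T$ constant gives a bounded number of variables.

The proof needs four lemmas. The first is a form of Yannakakis' factorization argument [16].

**Lemma 3.2** *Let $f:U\to\mathbb R$, and let $u$ map $U$ onto a set that affinely spans a Euclidean space. Let $\mathcal A$ be a nonempty family of affine functions on that space. If $\{f-a\circ u:a\in\mathcal A\}$ has cost $(m,k)$, then there is a program of the form (2) with*
$$V\ge a\quad(a\in\mathcal A),\qquad V(u(t))\le f(t)\quad(t\in U).$$

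**Proof.** Extend $1$ and the coordinates of $u$, by at most $k$ functions $z_i(t)$, to a basis of their joint span with the rows. The rows and $f$ are then uniquely expressed as affine functions $A_i$ and $A_0$ of $(u,z)$. The point $z(t)$ is feasible for $u(t)$ and has value $f(t)$.

By linear independence, each representation of $f-a\circ u$ gives an identity $A_0-a=\sum_i\lambda_iA_i$, with $\lambda_i\ge0$, that holds for all $(u,z)$. Hence $V\ge a$. $\diamond$

The next lemma is an abstract version of the "lampshade" argument of [8, 13].

**Lemma 3.3** *Let a family $\mathcal K$ span a space of dimension at most $D$. Suppose that $\omega/\Lambda\le f\le\omega$ for all $f\in\mathcal K$, where $\omega\ge0$ is a fixed function and $\Lambda\ge1$. Then $\mathcal K$ has cost $((9\Lambda)^D,D)$, with rows in its own span.*

**Proof.** Give the span the norm $\sup_{\omega>0}|f|/\omega$. The closed $1/\Lambda$-neighborhood of $\mathcal K$ consists of nonnegative functions of norm at most $2$. Take as rows a maximal $1/(2\Lambda)$-separated subset of this neighborhood. By volume comparison it has at most $(9\Lambda)^D$ elements.

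Suppose some $f\in\mathcal K$ lies outside the convex hull of the rows. Then a linear functional of norm one is larger at $f$ than at every row. Let $g$ be a unit vector at which this functional equals $1$. The point $f+g/\Lambda$ lies in the neighborhood and is farther than $1/\Lambda$ from every row, contradicting maximality. $\diamond$

**Lemma 3.4** *Fix a degree bound and a constant $A\ge1$. Let $\Lambda\ge16A$ and $T\ge1$ be integers. Consider all polynomials $\pi$ within the degree bound that satisfy*
$$A^{-1}(|r-\sigma|+e)^2\le\pi(r)\le A(|r-\sigma|+e)^2\qquad\text{on } I=[0,1)^n \tag{4}$$
*for some $\sigma\in\bar I$ and $e\ge\Lambda^{-T}$. This family has cost $(CT\Lambda^C,CT)$, where $C$ depends only on $n$, $A$ and the degree bound.*

**Proof.** If $e>1$, then $A^{-1}\le\pi/e^2\le4A$, and Lemma 3.3 applies. Assume now that $e\le1$. Put $\delta_i=\Lambda^{-i}$, and let $j\le T$ be the largest index with $\delta_j\ge e$.

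For $0\le i\le j$ choose a half-open cube $W_i\subset I$ of side $\delta_i$, with corner in $(\delta_i/4)\mathbb Z^n$, that contains all points of $I$ at distance less than $\delta_i/4$ from $\sigma$. Thus $W_0=I$. Put $L=\lceil3A\rceil+1$ and $b_i=\delta_i^2/(32A)$.

Define $V_i$ to equal $\pi$ on $W_i$, to be $L\delta_i\mathbb Z^n$-periodic, and to equal $b_i$ outside the translates of $W_i$. Then $0<V_i\le4A\delta_i^2$, and on $I$
$$\pi=\sum_{i<j}(V_i-V_{i+1})+V_j. \tag{5}$$

Fix $i<j$. Outside the translates of $W_i$,
$$V_i-V_{i+1}\ge b_i-4A\delta_{i+1}^2\ge b_i/2 .$$
Both functions are $L\delta_i\mathbb Z^n$-periodic, so it remains to examine $r\in W_i$. There are three cases.

- If $r\in W_{i+1}$, the difference is zero.
- If $r$ is in another translate of $W_{i+1}$, then $|r-\sigma|\ge(L-1)\delta_{i+1}$. Hence $\pi(r)\ge9A\delta_{i+1}^2$, and the difference is at least $5A\delta_{i+1}^2$.
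- Otherwise $|r-\sigma|\ge\delta_{i+1}/4$. Hence $\pi(r)\ge2b_{i+1}$, and the difference is at least $b_{i+1}$.

So wherever $V_i-V_{i+1}$ is nonzero, it lies between $b_{i+1}$ and $4A\delta_i^2$. These bounds have ratio $C\Lambda^2$.

Classify the differences by the position of $W_i$ modulo its period and by the position of $W_{i+1}$ relative to $W_i$. There are at most $C\Lambda^n$ classes, and the zero set is fixed within each class.

The position of $W_i$ modulo its period takes at most $(4L)^n$ values. For each value, $V_i$ is specified linearly by one polynomial and one constant. Hence all possible functions $V_i$, for a given $i$, span a space of bounded dimension.

Applying Lemma 3.3 to each class gives total cost $(C\Lambda^C,C)$ for the $i$-th differences. Also $c\delta_j^2/\Lambda^2\le V_j\le C\delta_j^2$, so the last term of (5) has the same cost for each $j$. Summing over the levels completes the proof. $\diamond$

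We now use the coordinates $u=(x_1,\dots,x_d)$ and $t=(u,\alpha)\in\mathbb R^n$. The loss is $\zeta+u\cdot\eta$, where $\eta_i=y_n-y_i$ and $\zeta=-y_n$. Let $\Gamma$ be the set of points $(u,\alpha(u))$ for which $x\in X$ and $\alpha(u)$ is the minimizer in (1). Let $a_s$ denote the tangent plane of $F$ at $s$.

**Lemma 3.5** *Let $p\in\mathcal P$. There are a power of two $\delta_0\asymp\sqrt\varepsilon$ and a family $\mathcal Q$ of $N\le C\varepsilon^{-\kappa}$ disjoint half-open dyadic cubes, with sides in $[\delta_0,1]$, whose union $U$ contains $\Gamma$. There is also a function $\tilde F$, polynomial of bounded degree on each cube, such that $|F-\tilde F|\le\varepsilon$ on $U$ and*
$$B_s(t):=\tilde F(t)-a_s(t)+2\varepsilon\ \asymp\ (|t-s|+\delta_0)^2\qquad(s\in\Gamma,\ t\in U). \tag{6}$$

**Proof.** Let $q$ be the density of $(\eta,\zeta)$, and put
$$\mathcal Rg(u,\alpha)=\int g(\eta,\alpha-u\cdot\eta)\,d\eta .$$
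In the sense of distributions,
$$\nabla^2F=(1-\beta)^{-1}\mathcal R[vv^Tq],\qquad v=(\eta,-1).$$
The decay of $q$ bounds this matrix everywhere. It also confines $\Gamma$ to the interior of a fixed cube $\Omega$ with integer corners. With $p_0$ in place of $p$, the matrix is continuous and positive definite, so $p\ge p_0/M$ gives a uniform lower bound on $\Omega$. Therefore
$$F(t)-a_s(t)\asymp|t-s|^2\qquad(s,t\in\Omega). \tag{7}$$

On $\Omega$, the function $\partial_\alpha F$ is Lipschitz and increases in $\alpha$ at rate at least $c$. It vanishes on $\Gamma$. Thus $\Gamma$ is a Lipschitz graph, and it meets at most $C\delta^{-d}$ dyadic cubes of side $\delta\le1$.

Write $\tilde g$ for the Fourier transform of $g$ in $\zeta$ alone. The full transform of $\mathcal Rg$ at $(\xi,\omega)$ is a constant times $|\omega|^{-d}\tilde g(-\xi/\omega,\omega)$. Plancherel's theorem and the substitution $\xi=-\omega\eta$ give the Sobolev seminorm estimate
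$$|\mathcal Rg|_{H^{\gamma+d/2}}^2\le C\iint(1+|\eta|^2)^{\gamma+d/2}\,|\partial_\zeta^\gamma g|^2\,d\eta\,d\zeta .$$
Here one first removes the frequencies near $\omega=0$ and then passes to the limit. Applying this to the entries of $\nabla^2F$ gives $|F|_{H^\mu}\le C$, where $\mu=2+\gamma+d/2$.

Let $E(Q)$ be the best uniform error in approximating $F$ on a cube $Q$ by polynomials of degree less than $\mu$. For $Q$ of side $\delta$, the Sobolev embedding and the Bramble–Hilbert inequality [2, 4] give
$$E(Q)\le C\delta^{\mu-n/2}|F|_{H^\mu(Q)}=C\delta^{\gamma+3/2}|F|_{H^\mu(Q)} .$$
The squared seminorms over disjoint cubes have bounded sum. Hence at most $C\varepsilon^{-2}\delta^{3+2\gamma}$ dyadic cubes of side $\delta$ have $E(Q)>\varepsilon$.

Start from the unit cubes meeting $\Gamma$. Bisect every cube with $E(Q)>\varepsilon$, discard the children that miss $\Gamma$, and repeat. By (7), no cube of side at most $c\sqrt\varepsilon$ is bisected. The final number of cubes is at most
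$$C+C\sum_{\delta\text{ dyadic}}\min\{\delta^{-d},\ \varepsilon^{-2}\delta^{3+2\gamma}\}\le C\varepsilon^{-\kappa}.$$
Finally, (6) follows from (7). $\diamond$

**Proof of Theorem 3.1.** We bound the cost of the family $\{B_s:s\in\Gamma\}$ on $U$. Choose a power of two $\Lambda\le C\varepsilon^{-1/T}$ that exceeds a sufficiently large constant and satisfies $\Lambda^T\ge1/\delta_0$.

*Grouping.* Consider dyadic cubes $S$ with sides $\delta_0\Lambda^i$, $0\le i\le T$. Write $3S$ for the concentric cube of three times the side. Call $S$ *crowded* if $3S$ contains more than $K$ members of $\mathcal Q$ that are strictly smaller than $S$. At most $3^nN/K$ cubes of each size are crowded, and none of the smallest size is.

Start from the boundedly many cubes of the largest size that meet $\Gamma$. Repeatedly divide each crowded cube into cubes of the next size. This covers $\Gamma$ by at most $C(1+T\Lambda^nN/K)$ uncrowded cubes.

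For each of these cubes $S$, the set $U\cap3S$ splits into at most $K+3^n$ *pieces*. A piece is either a member of $\mathcal Q$ smaller than $S$, or a dyadic cube of the size of $S$ contained in a member of $\mathcal Q$. Number the pieces of each $S$.

Color the cubes $S$ by their size and by their grid position modulo a large constant $L$. There are at most $CT$ colors. Within one color the sets $3S$ are disjoint. So, for that color, each point $t\in U$ of their union has a piece number $i(t)$ and a relative position $r(t)\in[0,1)^n$ in its piece.

*The local part.* Let $s\in S\cap\Gamma$, and let the $i$-th piece of $S$ be $t_i+h_i[0,1)^n$. Using the numbering for the color of $S$, put
$$\pi_{s,i}(r)=B_s(t_i+h_ir),\qquad G_s(t)=\sum_i\mathbf 1[i(t)=i]\,\pi_{s,i}(r(t)).$$
The sum runs over the pieces of $S$, and $G_s=0$ where $i(t)$ is undefined.

By (6), $\pi_{s,i}/h_i^2$ satisfies (4) with a fixed $A$. Indeed, take $\sigma$ to be the relative position of a point of the closed piece nearest to $s$, and take
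$$e=\frac{\operatorname{dist}(s,\text{piece})+\delta_0}{h_i}\ge\Lambda^{-T}.$$
Each row $v$ from Lemma 3.4, each color and each piece number $i$ give a row $\mathbf 1[i(t)=i]\,v(r(t))$. Hence the family of all $G_s$ has cost $(CT^2\Lambda^CK,\ CT^2K)$.

*The remainder.* Let $S$ have side $\delta$ and center $t_S$. On $U\cap3S$ we have $B_s-G_s=0$. On $U\setminus3S$, (6) gives $B_s(t)\asymp|t-t_S|^2$.

Moreover, $0\le G_s\le C\delta^2$ everywhere. Outside $3S$, the function $G_s$ can be nonzero only where $|t-s|\ge(L-2)\delta$. For large $L$ it is therefore at most $B_s/2$ outside $3S$. Thus
$$B_s(t)-G_s(t)\asymp\mathbf 1[t\notin3S]\,|t-t_S|^2\qquad(s\in S\cap\Gamma).$$

For fixed $S$, these remainders are images under one linear map of functions in the span of $1,t,\tilde F$. They therefore span at most $n+2$ dimensions. Lemma 3.3 gives a bounded number of rows for each $S$. All these rows lie in the span of $1,t,\tilde F$ and the local rows.

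The total cost is therefore within (3).

*The program.* For $s\in\Gamma$ the function $a_s$ depends only on $u$, because $\partial_\alpha F(s)=0$. Apply Lemma 3.2 with $f=\tilde F$ and $\mathcal A=\{a_s-2\varepsilon:s\in\Gamma\}$. Evaluating at $s=t=(u,\alpha(u))$ gives
$$\mathrm{CVaR}_p-2\varepsilon\le V\le\mathrm{CVaR}_p+\varepsilon\quad\text{on }X .$$
Replacing $\varepsilon$ by $\varepsilon/2$ proves the theorem. $\diamond$

We next show that this tradeoff cannot be improved, apart from logarithmic factors.

**Theorem 3.6** *For every sufficiently small $\varepsilon$ there is $p\in\mathcal P$ for which every $(m,k)$-model with error $\varepsilon$ satisfies*
$$(m+1)\bigl(\min\{m,k\}+1\bigr)\ge c\,\varepsilon^{-\kappa}/\ell^2. \tag{8}$$

The coefficients of the model may be arbitrary real numbers. Before the proof, we construct many densities whose CVaR functions are far apart.

**Lemma 3.7** *There are portfolios $x_1,\dots,x_N\in X$, with all positions at least $c$ and with $c\varepsilon^{-\kappa}/\ell\le N\le\varepsilon^{-2}$, that have the following property. For at least half of the vectors $\sigma\in\{-1,1\}^N$, some $p_\sigma\in\mathcal P$ satisfies*
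$$\sigma_\nu\bigl(\mathrm{CVaR}_{p_\sigma}(x_\nu)-\mathrm{CVaR}_{p_0}(x_\nu)\bigr)\ge3\varepsilon\qquad(\nu=1,\dots,N). \tag{9}$$

**Proof.** Write $y=\bar y-\Sigma^{1/2}\xi$, so that $\xi$ is standard normal under $p_0$. Up to a shift and a factor of order one, the loss of $x$ is $\theta(x)\cdot\xi$. Here $\theta(x)$ is the Euclidean unit vector along $\Sigma^{1/2}x$.

The map $\theta$ sends the relative interior of $X$ diffeomorphically onto an open subset of the $d$-sphere. For small $r$, choose $N\asymp r^{-d}$ portfolios in a fixed compact part of this interior. We require their directions $\theta_\nu$ to have mutual angles between $Hr$ and $\pi/4$, where $H$ is a large constant.

Let $\varphi$ be the standard normal density on the line, and let $z>0$ be its $\beta$-quantile. Fix a smooth function $G$ supported in $[-1,1]$ with $G^{(n-1)}(0)=1$. Define
$$g(s)=\frac{G^{(n+1)}((s-z)/r)}{\varphi(s)},\qquad w(\xi)=a\sum_\nu\sigma_\nu g(\theta_\nu\cdot\xi),\qquad a=\frac{c\,r^{\gamma+(d-1)/2}}{\sqrt{\log(1/r)}} .$$
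Put $p_\sigma=p_0(1+w)$. Since $\int g\varphi=0$, this function has integral one.

*Membership in $\mathcal P$.* The $\nu$-th term of $w$ and its derivatives vanish unless $|\theta_\nu\cdot\xi-z|\le r$. This condition forces $|\xi|\ge c$ and confines $\theta_\nu$ to a slab of width $Cr$. As $d\ge2$, such a slab has spherical measure at most $Cr$. By separation, at most $Cr^{1-d}$ terms are active at any $\xi$.

Choose the signs independently at random. Each term, and each of its derivatives up to order $\gamma$, is at most $Car^{-\gamma}$ in absolute value. By Hoeffding's inequality, at a fixed $\xi$ these derivatives of $w$ are all at most $1/4$ in absolute value, except with probability $r^{C'}$. The exponent $C'$ can be made as large as we wish by decreasing the constant in $a$.

The hyperplanes $\theta_\nu\cdot\xi=z+ir/N$, for integers $|i|\le N$, cut $\mathbb R^n$ into at most $CN^{2n}$ cells. On each cell the derivatives vary by at most $Car^{-\gamma}=o(1)$. A union bound shows that, for at least half of the sign vectors, $w$ and its derivatives up to order $\gamma$ are bounded by $1/2$ everywhere. For these vectors, $p_\sigma\in\mathcal P$.

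*The effect on CVaR.* With expectations under $p_0$, put
$$I_{\nu\nu'}=\mathbb E\bigl[g(\theta_{\nu'}\cdot\xi)(\theta_\nu\cdot\xi-z)^+\bigr],\qquad I'_{\nu\nu'}=\mathbb E\bigl[g(\theta_{\nu'}\cdot\xi)\mathbf 1[\theta_\nu\cdot\xi>z]\bigr].$$
Direct integration gives $I_{\nu\nu}=r^2$ and $|I'_{\nu\nu}|\le Cr$.

Now let the two directions form an angle $\vartheta>0$. Given $\theta_{\nu'}\cdot\xi=s$, the variable $\theta_\nu\cdot\xi$ is normal with mean $s\cos\vartheta$ and standard deviation $\sin\vartheta$. The conditional expectations of the positive part and of the indicator have $(n+1)$-st derivatives in $s$ bounded by $C\vartheta^{-n}$ and $C\vartheta^{-n-1}$, respectively. Integrating by parts $n+1$ times gives
$$|I_{\nu\nu'}|\le Cr^2(r/\vartheta)^n,\qquad |I'_{\nu\nu'}|\le Cr(r/\vartheta)^{n+1}.$$
Since $n>d$, separation gives $\sum_{\nu'\ne\nu}(r/\vartheta)^n\le CH^{-n}$. For large $H$, therefore,
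$$\sum_{\nu'\ne\nu}|I_{\nu\nu'}|\le r^2/2,\qquad \sum_{\nu'}|I'_{\nu\nu'}|\le Cr .$$

Let $\Phi(\alpha)=\alpha+(1-\beta)^{-1}\mathbb E_{p_\sigma}(\theta_\nu\cdot\xi-\alpha)^+$. Then $\Phi(z)$ differs from the standard normal CVaR by at least $ar^2/2$, in the direction $\sigma_\nu$. Also $|\Phi'(z)|\le Car$, and $\Phi''\ge c$ near $z$. Hence $\min\Phi=\Phi(z)-O(a^2r^2)$.

Since $a\to0$, the left side of (9) is at least $car^2$. Choose $r$ so that this quantity equals $3\varepsilon$. Then $N\asymp(\varepsilon\sqrt\ell)^{-\kappa}$, which lies in the stated range because $\kappa<2$. $\diamond$

**Proof of Theorem 3.6.** We show that a model for $p_\sigma$ yields a short record that determines $\sigma$.

Let $w_\nu=(x_\nu,z_\nu)$ be optimal points of the model. Omit from the record the constraints that vanish at every $w_\nu$. Scale each of the other $m'\le m$ constraints so that its largest value at these points is $1$. Put
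$$b(w)=\bigl(1,\ x,\ A_0(w),\ A_1(w),\dots,A_{m'}(w)\bigr).$$
The vectors $b(w_\nu)$ have bounded entries. They span a space of dimension $D\le\min\{m,k\}+n+2$.

Choose among them a basis of maximal volume. By Cramer's rule, every $b(w_\nu)$ is a combination of the basis with coefficients in $[-1,1]$. The first coordinate shows that these coefficients sum to one. The record consists of $m'$, $D$, and the entries of the basis rounded down to multiples of $\rho=\varepsilon^2/N^2$.

Suppose that models for $p_\sigma$ and $p_{\sigma'}$ have the same record. Fix $\nu$, and apply its coefficients from the first model to the basis points of the second. This gives a point $w'$ with $|b'(w')-b(w_\nu)|\le N\rho$.

At the average $\bar w'$ of the $N$ optimal points of the second model, each recorded constraint has value at least $1/N$. So the point
$$w''=(1-\varepsilon^2)w'+\varepsilon^2\bar w'$$
satisfies these constraints. It also satisfies the omitted constraints and all equations, because it is an affine combination of the optimal points.

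The portfolio of $w''$ is within $C\varepsilon^2$ of $x_\nu$ and has total weight one, so it belongs to $X$. The objective value at $w''$ is within $C\varepsilon^2$ of $A_0(w_\nu)$. Since CVaR is uniformly Lipschitz in $x$,
$$\mathrm{CVaR}_{p_{\sigma'}}(x_\nu)\le\mathrm{CVaR}_{p_\sigma}(x_\nu)+2\varepsilon+C\varepsilon^2 .$$
The same holds with the two densities exchanged. By (9), $\sigma=\sigma'$.

Models for which the left side of (8) is at most $\Pi$ produce at most $\exp(C\Pi\ell)$ records. For $\Pi=cN/\ell$ this is less than $2^{N-1}$. Some $p_\sigma$ therefore has no such model. $\diamond$

## 4 Application Examples

### 4.1 Comparison with Scenario Models

No choice of scenarios achieves the saving in Theorem 3.1.

**Proposition 4.1** *For every sufficiently small $\varepsilon$ there is $p\in\mathcal P$ for which every scenario model with error $\varepsilon$ has $J\ge c\varepsilon^{-\kappa}/\ell^2$ scenarios. The locations and probabilities of the scenarios may be arbitrary.*

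**Proof.** We use Warren's bound, in the form that allows zero signs [11, 15]: $P$ polynomials of degree at most two in $v$ variables have at most $(CP)^v$ sign patterns.

A scenario model has $v=J(n+1)$ parameters. The orderings of its losses at $x_1,\dots,x_N$ are determined by the signs of at most $NJ^2$ linear polynomials in these parameters. The minimum in (1) is attained at a scenario loss. Hence, given the orderings, at most $NJ$ quadratic polynomials determine the signs of all the differences $V(x_\nu)-\mathrm{CVaR}_{p_0}(x_\nu)$.

If $J\le N$ scenarios suffice for every density in Lemma 3.7, then $2^{N-1}\le(CNJ^2)^{2v}$. Thus $J\ge cN/\ell$. $\diamond$

Take three instruments, as in the first example of [14], and $\gamma=0$. Table 1 lists the resulting sizes.

| Model | Additional variables | Inequalities |
|---|---|---|
| Random scenarios | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
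| Any scenarios, worst case | at least $\varepsilon^{-4/5}$ | at least $\varepsilon^{-4/5}$ |
| Theorem 3.1, any fixed $\delta>0$ | bounded | $\varepsilon^{-4/5-\delta}$ |
| Theorem 3.1, smallest size (optimal in the worst case) | $\varepsilon^{-2/5}$ | $\varepsilon^{-2/5}$ |

Table 1: Sizes for $n=3$ and $\gamma=0$, with constants and logarithmic factors omitted.

### 4.2 Exact Reformulation of the Monte Carlo Model

Sharing rows also shrinks the sampled program of [14] without changing its value.

**Theorem 4.2** *Draw $J$ independent scenarios from $p_0$ and give them equal probabilities. With probability tending to one, their CVaR is represented exactly on $X$ by a model with*
$$m,k\le CJ^{1-1/(n+2)}\log^nJ .$$

For three instruments the exponent is $4/5$.

**Proof.** With probability tending to one, the minimizers in the sampled version of (1) lie in a fixed interval $[-R,R]$ for all $x\in X$. Let $U$ be the polytope of points $t=(u,\alpha)$ with $x\in X$ and $|\alpha|\le R$. Put
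$$f_j(t)=\zeta_j+u\cdot\eta_j-\alpha,\qquad \sigma_j(s)=\mathbf 1[f_j(s)>0].$$
By Lemma 3.2, it suffices to bound the number of rows for the family $\sum_j(f_j^+-\sigma_j(s)f_j)$, $s\in U$. The resulting program equals $\sum_jf_j^+$ on $U$, as one sees by taking $s=t$. We then minimize over $|\alpha|\le R$.

*Boxes.* Put $r=J^{-1/(n+2)}$ and $P=\lfloor1/(r\log J)\rfloor$. Divide $(\eta,\zeta)$-space into cubes of side $r$, called *cells*. Group them into *boxes* of $P$ consecutive cells in the $\zeta$-direction.

With probability tending to one, all scenarios have norm at most $\log J$. This region meets at most $Cr^{-d}\log^{d+2}J$ boxes, and the density varies by a bounded factor on each of them.

For a given box, let $\nu$ be the smallest expected number of scenarios in one of its cells. By Chernoff's bound, the following hold in all these boxes with probability tending to one:

- if $\nu\le\log^2J$, each cell has at most $C\log^2J$ scenarios;
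- otherwise, each cell has between $\nu/2$ and $C\nu$ scenarios.

In the first case, use the rows $f_j^+$ and $f_j^-$. There are at most $CP^2$ of them.

*A box of the second kind.* Let $B_s=\sum(f_j^+-\sigma_j(s)f_j)$, where the sum is over the box. Let $(\eta_0,\zeta_0)$ be the lower corner of the box, and put
$$v(t)=(\alpha-u\cdot\eta_0-\zeta_0)/r .$$
Number the cells $0,\dots,P-1$. A scenario in cell $h$ satisfies $f_j(t)/r\in h-v(t)+[0,2)$.

Divide $U$ into the *slabs* $b\le v<b+1$, for $b=0,\dots,P$, and the two outer regions $v<0$ and $v\ge P+1$. All the signs are constant in each outer region. So the points $s$ in these regions give at most two functions $B_s$, which we take as rows.

Now let $s$ lie in slab $a$. On each outer region, $B_s$ is affine and nonnegative. By Farkas' lemma, a bounded number of rows supported in these regions represents it there.

If $t$ lies in slab $b$ and $|a-b|\ge20$, then
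$$B_s(t)\asymp\nu r(a-b)^2. \tag{10}$$
For the upper bound, only cells within distance $2$ of the interval between $a$ and $b$ contribute, and each scenario contributes at most $(|a-b|+4)r$. For the lower bound, use the cells between $a$ and $b$ that are at distance at least $3$ from $a$ and at least $|a-b|/2$ from $b$.

The *window* of $a$ is the union of the slabs $b$ with $|a-b|<20$. The *list* of $a$ consists of the at most $C\nu$ scenarios in cells $h$ with $|h-a|\le22$. Only these scenarios contribute to $B_s$ in the window.

Consider all $a'\equiv a\pmod L$, where $L$ is a large constant. Their windows are disjoint. In the window of $a'$, let $\lambda_i(t)$ be the function $f_j(t)$ of the $i$-th scenario on the list of $a'$. Put $\lambda_i=0$ wherever this is undefined. Let $\sigma_{(i)}$ be the value $\sigma_j(s)$ for the $i$-th scenario on the list of $a$, or zero if there is no such scenario. Define
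$$G_s=\sum_i(\lambda_i^+-\sigma_{(i)}\lambda_i).$$
Each term is $\lambda_i^+$ or $\lambda_i^-$. Hence $C\nu$ rows represent all the functions $G_s$, over all residues modulo $L$.

We have $0\le G_s\le C\nu r$, with this constant independent of $L$. Also $G_s=B_s$ in the window of $a$. For large $L$, (10) shows that $B_s-G_s\asymp\nu r(a-b)^2$ on every slab $b$ outside this window.

For fixed $a$ and $b$, these remainders differ from one another only by affine functions of $t$. Lemma 3.3 gives a bounded number of rows for each pair $(a,b)$. The box therefore needs at most $C(\nu+P^2)$ rows.

*Summation.* The sum of $\nu$ over all boxes is at most $J/P$. The total number of rows is thus at most
$$CJ/P+CP^2r^{-d}\log^{d+2}J\le CJ^{1-1/(n+2)}\log^nJ .$$
The dimension of their span is no larger. $\diamond$

## 5 Concluding Remarks

For the class $\mathcal P$ and a fixed number of instruments, the worst-case accuracy of a linear program for CVaR is governed by the product of its numbers of variables and inequalities. Theorems 3.1 and 3.6 determine this product within a factor of order $\log^6(1/\varepsilon)$. Scenario models make both numbers large, although only their product has to be.

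The lower bounds concern a worst-case density, which may depend on $\varepsilon$. Special densities, including the normal one, admit much smaller models. The upper bounds concern size rather than running time. Their constraint matrices may be dense, their constants grow rapidly with $n$, and Theorem 3.1 uses the density itself. We do not know whether the exponent in Theorem 4.2 is optimal.
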